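# Optimal State Bounds and Regret for Combining a Model-based Controller with ML Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

A machine-learned controller may perform well but guarantee nothing about the state, whereas a model-based controller keeps the state bounded at a higher cost. The algorithm λ-CLEAC of Shen, Wierman and Qu combines the two with excess regret $O(V)$, where $V$ is the cumulative stability violation of the learned controller. It needs an open-loop stable plant, and its state bound grows with the largest possible action. We determine the best possible state bound, a critical radius $R^\star$, and the price of approaching it. Below $R^\star$, regret can be linear in the horizon $T$ even when $V=0$. At $R^\star+\epsilon$, we achieve excess regret $O(V\epsilon^{-1}\log(1/\epsilon))$ for $V\ge1$. At $R^\star$ itself, we achieve $O(\sqrt{TV\log(eT/V)})$. Both rates are optimal in the worst case over plants and norms, including the logarithms. The guarantees extend to unstable plants and unbounded advice.

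**Keywords:** Learning-augmented control, state constraints, minimax regret

## 1. Introduction

Learned controllers can exploit patterns that a model misses, but they are hard to certify. Learning-augmented control therefore pairs such a black box with a trusted model-based controller. The aim is to inherit the cost of the former when it behaves well and the stability of the latter when it does not.

Shen et al. (2024) give a guarantee of this kind for linear systems with $\|A^t\|\le C_A\rho^t$ and actions of norm at most $U$. The model-based state has norm at most $R_{\rm mb}$, and the user picks a threshold $R=R_{\rm mb}+L$. Their main results (Theorems 7 and 9 there) state that λ-CLEAC satisfies

$$\|x_t\|\le R+\frac{2C_AU\|B\|}{1-\rho^2},\qquad \mathsf{Regret}\le \mathsf{Regret}(\mathcal G^{\rm ml})+\frac{4C_LC_AU\|B\|}{1-\rho}\sum_{t=1}^T \mathrm{SV}_t. \tag{1}$$

Here $C_L$ bounds the cost gradients, and $\mathrm{SV}_t$ measures how far the black box $\mathcal G^{\rm ml}$ exceeds the threshold.

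The overshoot in (1) can be much larger than $R$. Under the same assumptions, every controller satisfies $\|x_t\|\le R_{\rm mb}+2C_AU\|B\|/(1-\rho)$, which is at most twice the bound in (1). A safety filter can enforce a tighter bound, but after an intervention the plant may be unable to rejoin the black-box trajectory safely. We therefore ask: *What is the smallest state bound compatible with a regret guarantee like (1), and how much regret does it cost?*

**Contributions.** We identify a critical radius $R^\star\le R+O(W)$, where $W$ bounds the disturbances. This estimate does not involve $U$, and $R^\star=R$ when $W=0$. For total violation at most $V$, with $1\le V\le T$, the regret in excess of the black box is as follows.

| State bound | Excess regret | Theorems |
|---|---|---|
| in $[R,R^\star)$ | $\Omega(T)$ from $x_0=0$, even with no violation | 10 |
| $R^\star$ | $\Theta\big(\sqrt{TV\log(eT/V)}\big)$ | 8, 11 |
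| $R^\star+\epsilon$, for small $\epsilon$ | $\Theta\big(\min\{\frac V\epsilon\log\frac e\epsilon,\sqrt{TV\log(eT/V)}\}\big)$ | 6–8, 11 |

The first row and the upper bounds hold for every plant in our model, which includes unstable plants with unbounded advice. The matching lower bounds hold on one fixed stable plant. They use a construction in which a violation of size $O(\epsilon)$ forces a constant tracking error for $\Omega(\log(1/\epsilon))$ steps.

**Related Work.** The closest result is (1). Three other lines of work are relevant.

*Combination of controllers.* Li et al. (2022) stabilize a black box through a decreasing confidence parameter. Yang et al. (2023) constrain the cost relative to a policy prior. Xu (2026) tracks averages of simulated trajectories and obtains $O(\sqrt{T\log N})$ regret against $N$ policies whose trajectories stay a bounded distance apart, without a prescribed state bound. Our blending law (3) and identity (4) are instances of that counterfactual tracking, and the feedback correction also appears in tube MPC (Mayne et al., 2005).

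*Safety filters and constrained control.* Robust invariant sets go back to Bertsekas (1972). Testing a proposed action against a backup plan is standard (Wabersich and Zeilinger, 2018; Kim et al., 2026). So is using convexity to turn distance from a constraint into progress (Gutman and Cwikel, 1986; Boccia et al., 2014). Anti-windup design bounds the deviation from an unconstrained trajectory by that trajectory's input violations (Teel and Kapoor, 1997). We build on these ideas. To our knowledge, the characterization of $R^\star$ and the rates above are new.

*Constrained online control.* Regret bounds under hard constraints are known against safe linear policies (Li et al., 2021) and optimal steady states (Nonhoff et al., 2026). Our benchmark is arbitrary and may itself be unsafe.

## 2. Problem Formulation and Preliminaries

### 2.1. Problem Formulation

We study the system

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad \|w_t\|\le W,\qquad u_t\in\mathcal U=\{u:\|u\|\le U\}, \tag{2}$$

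with fixed $x_0$, arbitrary norms, and known $A$, $B$, $W\ge 0$ and $U\in(0,\infty]$. A *trajectory* is an infinite sequence $z=(x_t,u_t,w_t)_{t\ge0}$ satisfying (2). Its *post-decision states* are $y_t=Ax_t+Bu_t$.

Two causal controllers $\mathcal G^{\rm ml}$ and $\mathcal G^{\rm mb}$, for instance disturbance response controllers, generate trajectories $z^{\rm ml}$ and $z^{\rm mb}$ from $x_0$ under the realized disturbances. An online algorithm can recover $w_{t-1}$ from $x_t$, so at time $t$ it knows both controllers' states and actions up to time $t$. The stage cost $h_t(x,u)=b_t(x)+c_t(u)$ is revealed at time $t$.

**Definition 1.** The **regret** of a controller is $\sum_{t=0}^Th_t(x_t,u_t)$ minus the offline optimal cost. Given $R=R_{\rm mb}+L$ with $L>0$, the **stability violation** (Shen et al., 2024) is

$$\mathrm{SV}_t=\frac{\|x^{\rm ml}_t\|-R}{\|x^{\rm ml}_t\|-R_{\rm mb}}\ \text{ if }\|x_t^{\rm ml}\|>R,\qquad \mathrm{SV}_t=0\ \text{ otherwise}.$$

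We write $V_T=\sum_{t=1}^T\mathrm{SV}_t$ and $\Delta_t=\min\{1,\|x_t-x_t^{\rm ml}\|+\|u_t-u_t^{\rm ml}\|\}$.

**Assumption 2.**

(a) $\|x_t^{\rm mb}\|\le R_{\rm mb}$ for all $t$ and all disturbance sequences.

(b) For a known gain $K$, the matrix $A_K=A+BK$ satisfies $\|A_K^t\|\le C_K\rho^t$ with $\rho\in(0,1)$. Moreover, either (i) $K=0$ and $U<\infty$, or (ii) $U=\infty$ and $B$ has full column rank.

(c) Along the run of the algorithm, $h_t(x_t,u_t)-h_t(x_t^{\rm ml},u_t^{\rm ml})\le G\Delta_t$.

Let $\Gamma=C_K/(1-\rho)$. Case (i) is the setting of (1). There, convexity gives (c) with $G=C_L\max\{1,2U(1+\Gamma\|B\|)\}$.

In case (ii), bounded states imply bounded actions. Hence (c) holds for nonnegative convex costs whose values and gradients are uniformly bounded on bounded sets, even if $z^{\rm ml}$ diverges. Our state bounds do not use (c).

Constants in $O(\cdot)$ may depend on the data in (2) and in parts (a) and (b), and on $L$. They never depend on $\epsilon$, $T$ or the black box.

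### 2.2. Blending of Trajectories

**Definition 3.** The **blend** of trajectories $z^1,z^0$ with weights $\lambda_t\in[0,1]$ starts at $\lambda_0x_0^1+(1-\lambda_0)x_0^0$. It has disturbances $\lambda_tw_t^1+(1-\lambda_t)w_t^0$ and actions

$$u_t=\lambda_tu_t^1+(1-\lambda_t)u_t^0+K\xi_t,\qquad \xi_t=x_t-\lambda_tx_t^1-(1-\lambda_t)x_t^0. \tag{3}$$

By Assumption 2(b), these actions lie in $\mathcal U$. Substituting into (2) gives

$$\xi_0=0,\qquad \xi_t=A_K\xi_{t-1}+(\lambda_{t-1}-\lambda_t)(x_t^1-x_t^0). \tag{4}$$

If $\lambda_{t-1}=0$, then (4) remains true when $z^1$ is replaced by another trajectory at time $t$.

## 3. Main Results

We define the critical radius in Section 3.1, present the algorithm in Section 3.2, and state its guarantees in Section 3.3. Section 3.4 gives the lower bounds. All proofs are in the appendices.

### 3.1. The Critical Radius

A black box may stay within the threshold only because the disturbances are favorable. An algorithm that follows it must be ready for unfavorable ones. The next definition measures the room this requires.

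**Definition 4.** A set $\mathcal Y$ is **$r$-invariant** if, for all $y\in\mathcal Y$ and $\|w\|\le W$, we have $\|y+w\|\le r$ and $A(y+w)+Bu\in\mathcal Y$ for some $u\in\mathcal U$. Let $\mathcal Y_r$ be the union of all $r$-invariant sets, which is itself $r$-invariant. Let $\mathcal P$ be the set of post-decision states of trajectories from $x_0$ with $\sup_t\|x_t\|\le R$. The **critical radius** is

$$R^\star=\inf\{r\ge R:\ \mathcal P\subseteq\mathcal Y_r\}.$$

**Theorem 5.** *We have $R\le R^\star\le R+2\Gamma W$.*

### 3.2. Proposed Algorithm

Fix $\epsilon\in(0,L]$ and set

$$D=2C_K(R+L)+4\Gamma W,\qquad \gamma=1+\frac{L}{4\Gamma D},\qquad \sigma=\frac{\epsilon}{8C_K^2D},\qquad H=\Big\lceil\log_\gamma\frac2\sigma\Big\rceil .$$

The algorithm blends $z^{\rm mb}$ with a simulated *leader* $z^\ell$, which normally equals the black box. After an alarm, the leader continues inside an invariant set while its weight falls to zero. It is then reset to the black box, and its weight rises again.

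**Algorithm 1: λ Retreat-And-Merge Policy (λ-RAMP)**

*Data:* $r=R^\star+\epsilon/2$ and $\mathcal Y=\mathcal Y_r$. Start in mode FOLLOW with $x_0^\ell=x_0$, $\lambda_{-1}=1$ and $\nu_{-1}=\sigma$. At each $t\ge0$:

1. If $t\ge1$, recover $w_{t-1}$ and advance $x^{\rm ml},x^{\rm mb},x^\ell$ by (2). Query $u_t^{\rm ml}$ and $u_t^{\rm mb}$.
2. If $\|x_t^{\rm ml}\|>r$ or $y_t^{\rm ml}\notin\mathcal Y$, raise an *alarm* and set the mode to RETREAT.
3. If there is no alarm and $\lambda_{t-1}=0$, set the mode to FOLLOW and $x_t^\ell\leftarrow x_t^{\rm ml}$.
4. In mode FOLLOW, set $u_t^\ell=u_t^{\rm ml}$ and $\nu_t=\max\{\sigma,\nu_{t-1}/\gamma\}$.
5. In mode RETREAT, pick $u_t^\ell\in\mathcal U$ with $Ax_t^\ell+Bu_t^\ell\in\mathcal Y$, and set $\nu_t=\min\{1+\sigma,\gamma\nu_{t-1}\}$.
6. Set $\lambda_t=1+\sigma-\nu_t$ and apply (3) with $z^1=z^\ell$ and $z^0=z^{\rm mb}$.

Weight $1-\lambda_t$ on the model-based trajectory creates a margin $L(1-\lambda_t)$ below $r$. The weight changes at a speed proportional to this margin plus a term of order $\epsilon$. The transient $\xi_t$ therefore always fits in the available room, and a full transition takes only $H=O(\log(eL/\epsilon))$ steps.

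### 3.3. Stability and Regret Guarantees

**Theorem 6.** *For every black box and disturbance sequence, λ-RAMP is well defined and satisfies*

$$\|x_t\|\le R^\star+\epsilon\qquad\text{for all }t\ge0.$$

Let $N_T$ count the steps $t\le T$ with $\|x_t^{\rm ml}\|>R+\sigma L/2$, and let $J=4H+1+(1+\|K\|)\epsilon/(1-\rho)$.

**Theorem 7.** *For every $T$,*

$$\mathsf{Regret}(\lambda\text{-RAMP})\le\mathsf{Regret}(\mathcal G^{\rm ml})+GJ\min\{N_{T+H},\,N_T+1\},\qquad N_T\le 3V_T/\sigma .$$

*In particular, the excess regret is $O\big(G\epsilon^{-1}\log(eL/\epsilon)\,V_{T+H}\big)$. If the black box never violates the threshold, λ-RAMP reproduces it exactly.*

For fixed $\epsilon$, the excess regret is linear in the violation, as in (1), although the coefficient may be larger. In exchange, the overshoot is at most $2\Gamma W+\epsilon$, whatever $U$ is. For example, take $A=0$, $B=1$, $W=0$ and $x_0=0$. A black box can drive λ-CLEAC to $|x_1|=U$, while λ-RAMP stays within $R+\epsilon$.

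The same example explains the boundary term in Theorem 7. A large action at time $T$ must be refused, possibly at a cost, before it appears in $V_T$.

The slack $\epsilon$ can be removed. For $1\le V\le T$, write $f(T,V)=\sqrt{TV\log(eT/V)}$.

**Theorem 8.** *There is an algorithm, knowing neither $T$ nor $V_T$, with $\|x_t\|\le R^\star$ for all $t$ and*

$$\mathsf{Regret}\le\mathsf{Regret}(\mathcal G^{\rm ml})+O\big(G\,f(T+1,V_T+1)\big)\qquad\text{for all }T.$$

We do not claim that $\mathcal Y_r$ is easy to compute. The explicit radius of Theorem 5, however, needs only convex programming.

**Proposition 9.** *With another choice of $(r,\mathcal Y)$, steps 2 and 5 become convex feasibility problems with $O(H)$ stages. Theorem 7 is unchanged, and $\|x_t\|\le R+2\Gamma W+\epsilon$.*

### 3.4. Lower Bounds

An algorithm *has state bound $\bar R$* if $\sup_t\|x_t\|\le\bar R$ on every instance. The instances below have convex, differentiable, Lipschitz costs and an open-loop black box with $\mathsf{Regret}(\mathcal G^{\rm ml})=0$.

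**Theorem 10.** *Take any plant satisfying Assumption 2(a)–(b), and let $R\le\bar R<R^\star$. There is an instance with $\mathrm{SV}_t=0$ for all $t$ on which every algorithm with state bound $\bar R$ has positive regret for all large $T$. If $x_0=0$, the regret is $\Omega(T)$.*

Thus no algorithm with a regret guarantee of the form (1), including λ-CLEAC, has a state bound in $[R,R^\star)$.

**Theorem 11.** *There are constants $c,\epsilon_0,T_0>0$ and two plants with $A^2=0$, $W=0$ and $R=R^\star=1$ for which the following holds. Let $U\ge1$, $0\le\epsilon\le\epsilon_0$, $T\ge T_0$ and $1\le V\le T$. Every algorithm with state bound $R^\star+\epsilon$ has an instance with $\sum_{t\ge1}\mathrm{SV}_t\le V$ and regret at least*

*(a) $c\min\{\frac V\epsilon\log\frac e\epsilon,\ f(T,V)\}$ on the first plant, whose state space is $(\mathbb R^6,\|\cdot\|_\infty)$;*

*(b) $c\min\{V/\epsilon,\ \sqrt{TV}\}$ on the second plant, whose state space is $(\mathbb R^2,\|\cdot\|_2)$.*

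*For $\epsilon=0$, the first term of each minimum is infinite.*

Part (a) matches the better of Theorems 7 and 8 up to a constant. Part (b) shows that the Euclidean norm can save at most the logarithms.

## 4. Beyond LTI

Suppose $x_{t+1}=A_tx_t+B_tu_t+w_t$, where the triple $(A_t,B_t,K_t)$ is revealed at time $t$ and lies in a known compact set $\Theta$. Assume that every product of $i$ closed-loop matrices $A+BK$ from $\Theta$ has norm at most $C_K\rho^i$. Assume also that one case of Assumption 2(b) holds throughout $\Theta$, and that (a) and (c) hold for all matrix sequences.

In Definition 4, let trajectories use any matrix sequence, and require a suitable $u$ to exist for every triple in $\Theta$.

**Theorem 12.** *In this setting $R^\star\le C_KR+2\Gamma W$, and Theorems 6–8 hold with $\|K\|$ replaced by its maximum over $\Theta$.*

## 5. Concluding Remarks

We found the smallest state bound under which an algorithm can match every non-violating black box, and the worst-case regret at and near that bound. Two questions remain open. One is whether the logarithms are necessary for the Euclidean norm. The other is whether the results extend to unknown model mismatch, where the black box cannot be simulated exactly.

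## References

D. P. Bertsekas. Infinite-time reachability of state-space regions by using feedback control. *IEEE Trans. Automatic Control*, 1972.

A. Boccia, L. Grüne, and K. Worthmann. Stability and feasibility of state constrained MPC without stabilizing terminal constraints. *Systems & Control Letters*, 2014.

L. Chisci, J. A. Rossiter, and G. Zappa. Systems with persistent disturbances: predictive control with restricted constraints. *Automatica*, 2001.

P.-O. Gutman and M. Cwikel. Admissible sets and feedback control for discrete-time linear dynamical systems with bounded controls and states. *IEEE Trans. Automatic Control*, 1986.

T. Kim, A. D. Menon, A. Trivedi, and D. Panagou. Backup-based safety filters: a comparative review of backup CBF, model predictive shielding, and gatekeeper. arXiv:2604.02401, 2026.

T. Li, R. Yang, G. Qu, Y. Lin, S. Low, and A. Wierman. Equipping black-box policies with model-based advice for stable nonlinear control. arXiv:2206.01341, 2022.

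Y. Li, S. Das, and N. Li. Online optimal control with affine constraints. *AAAI*, 2021.

D. Q. Mayne, M. M. Seron, and S. V. Raković. Robust model predictive control of constrained linear systems with bounded disturbances. *Automatica*, 2005.

M. Nonhoff, M. T. Al Torshan, and M. A. Müller. Robust control of constrained linear systems using online convex optimization and a reference governor. arXiv:2601.23160, 2026.

J. Shen, A. Wierman, and G. Qu. Combining model-based controller and ML advice via convex reparameterization. *L4DC*, PMLR 242:679–693, 2024.

A. R. Teel and N. Kapoor. The $\mathcal L_2$ anti-windup problem: its definition and solution. *European Control Conference*, 1997.

K. P. Wabersich and M. N. Zeilinger. Linear model predictive safety certification for learning-based control. *CDC*, 2018.

Y. Xu. Online control via counterfactual tracking. arXiv:2607.13029, 2026.

J. Yang, P. Li, T. Li, A. Wierman, and S. Ren. Anytime-competitive reinforcement learning with policy prior. *NeurIPS*, 2023.

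## Appendix A. Proofs for Section 3

We use $C_K\ge1$, $D\ge4L$ and $C_KL\sigma\le\epsilon$ throughout. Let $\mathbb B_a$ denote the closed ball of radius $a$ about the origin.

### A.1. Three Lemmas

**Lemma 13.** *For all $a\ge0$, $\mathcal Y_r+\mathbb B_a\subseteq\mathcal Y_{r+C_Ka}$.*

*Proof.* The set $\mathcal E=\{e:\sup_{i\ge0}\|A_K^ie\|\le C_Ka\}$ contains $\mathbb B_a$, and $A_K\mathcal E\subseteq\mathcal E$. Given $y+e\in\mathcal Y_r+\mathcal E$ and $w$, add $Ke$ to the action that invariance provides for $y$ and $w$. This shows that $\mathcal Y_r+\mathcal E$ is $(r+C_Ka)$-invariant. ∎

**Lemma 14.** *In a blend, suppose $\lambda_t+\nu_t$ is constant, where $\nu_t>0$ and $\nu_t/\nu_{t-1}\in[1/\gamma,\gamma]$. Suppose $\|x_t^1-x_t^0\|\le D$ whenever $\lambda_t\ne\lambda_{t-1}$. Then $\|\xi_t\|\le L\nu_t/2$.*

*Proof.* For $s\le t$, we have $|\nu_s-\nu_{s-1}|\le(\gamma-1)\nu_s\le(\gamma-1)\gamma^{t-s}\nu_t$. Also $\gamma-1\le(1-\rho)/2$, so $1-\rho\gamma\ge(1-\rho)/2$. Unrolling (4) gives

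$$\|\xi_t\|\le C_KD(\gamma-1)\nu_t\sum_{i\ge0}(\rho\gamma)^i\le2\Gamma D(\gamma-1)\nu_t=L\nu_t/2. \qquad∎$$

The next lemma turns approximate safety on a short window into exact safety at all times.

**Lemma 15.** *Fix $t$ and $Q\le R+\Gamma W$. Suppose $\|x_s^0\|\le Q-L$ for all $s$, and $\|x_s^1\|\le Q+\sigma L/2$ whenever $|s-t|\le H$. Let $\hat z$ be the blend with $1-\lambda_s=\nu_s=\min\{1,\sigma\gamma^{|s-t|}\}$. Then*

$$\sup_s\|\hat x_s\|\le Q,\qquad\|\hat y_t-y_t^1\|\le\epsilon/(4C_K).$$

*Proof.* We have $\lambda_s=0$ for $|s-t|\ge H$. For $|s-t|\le H$, we have $\|x_s^1-x_s^0\|\le2Q\le D-2W$. So Lemma 14 applies, and since $\nu_s\ge\sigma$,

$$\|\hat x_s\|\le(1-\nu_s)(Q+\sigma L/2)+\nu_s(Q-L)+L\nu_s/2\le Q.$$

Next, $\hat y_t-y_t^1=\sigma(y_t^0-y_t^1)+A_K\xi_t$, and $\|y_t^0-y_t^1\|\le\|x_{t+1}^0-x_{t+1}^1\|+2W\le D$. Hence $\|\hat y_t-y_t^1\|\le\sigma D+C_KL\sigma/2\le2C_KD\sigma=\epsilon/(4C_K)$. ∎

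### A.2. Proof of Theorem 5

Let $\mathcal E=\{\sum_{i\ge1}A_K^ie_i:\|e_i\|\le2W\}$. We show that $\mathcal P+\mathcal E$, which contains $\mathcal P$, is $(R+2\Gamma W)$-invariant.

Take $\bar y_t\in\mathcal P$ on a trajectory $\bar z$ as in Definition 4, together with $e\in\mathcal E$ and $\|w\|\le W$. Then $\bar y_t+e+w=\bar x_{t+1}+e'$, where $e'=e+w-\bar w_t$ has norm at most $2\Gamma W$. The action $\bar u_{t+1}+Ke'$ leads to $\bar y_{t+1}+A_Ke'\in\mathcal P+\mathcal E$. ∎

### A.3. Proof of Theorem 6

This proof and the next use only the following properties:

$$\mathcal Y\text{ is }r\text{-invariant},\qquad R+\epsilon/2\le r\le D/2,\qquad\mathcal P+\mathbb B_{\epsilon/(4C_K)}\subseteq\mathcal Y. \tag{5}$$

They hold in Algorithm 1 by Theorem 5, Lemma 13 and $\mathcal P\subseteq\mathcal Y_{R^\star+\epsilon/4}$.

We show by induction that $\|x_t^\ell\|\le r$ and $y_t^\ell\in\mathcal Y$. In mode FOLLOW, the leader equals the black box and there is no alarm, so both claims hold. In mode RETREAT with $t\ge1$, we have $x_t^\ell=y_{t-1}^\ell+w_{t-1}$, so invariance gives the norm bound and an action for step 5. At $t=0$, we have $\|x_0\|\le R_{\rm mb}$, and $u_0^{\rm mb}$ is such an action because $y_0^{\rm mb}\in\mathcal P$.

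The leader is reset only when $\lambda_{t-1}=0$, so (4) and Lemma 14 apply. Since $R_{\rm mb}\le r-L$,

$$\|x_t\|\le\lambda_tr+(1-\lambda_t)(r-L)+\tfrac L2(1-\lambda_t+\sigma)\le r+\epsilon/2. \qquad∎$$

### A.4. Proof of Theorem 7

Let $\mathcal V=\{s:\|x_s^{\rm ml}\|>R+\sigma L/2\}$. Each $s\in\mathcal V$ has $\mathrm{SV}_s\ge\sigma/(2+\sigma)\ge\sigma/3$, so $N_T\le3V_T/\sigma$.

*Every alarm is within $H$ steps of $\mathcal V$.* Suppose $[t-H,t+H]$ misses $\mathcal V$. Then $\|x_t^{\rm ml}\|\le r$. Lemma 15 with $z^1=z^{\rm ml}$, $z^0=z^{\rm mb}$ and $Q=R$ gives a point $\hat y_t\in\mathcal P$ within $\epsilon/(4C_K)$ of $y_t^{\rm ml}$. By (5), there is no alarm at $t$.

*Recovery takes $2H$ steps.* Before the first alarm, $\Delta_t=0$. Now let $\tau$ be the last alarm up to time $t$, and suppose $t\ge\tau+2H$. Since $\sigma\gamma^H\ge1+\sigma$, we have $\lambda_s=0$ for some $s\in[\tau,\tau+H-1]$. The mode is FOLLOW from $s+1$ to $t$, and $\lambda=1$ from $s+H$ to $t$. Therefore

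$$x_t-x_t^{\rm ml}=\xi_t=A_K^{t-\tau-2H}\xi_{\tau+2H},\qquad u_t-u_t^{\rm ml}=K\xi_t.$$

Lemma 14 gives $\|\xi_{\tau+2H}\|\le L\sigma/2$, so

$$\Delta_t\le(1+\|K\|)\,\epsilon\,\rho^{t-\tau-2H}. \tag{6}$$

*Summation.* Call $t$ *covered* if $t\in[s-H,s+3H]$ for some $s\in\mathcal V$. Elements $s\le T$ cover at most $(4H+1)N_T$ steps. Elements $s>T$ together cover at most $H$ steps of $[0,T]$, and none unless $N_{T+H}>N_T$. On covered steps we use $\Delta_t\le1$.

Let $t\le T$ be uncovered, with last alarm $\tau\le t$. Pick $s\in\mathcal V$ with $|s-\tau|\le H$. Since $t\ge s-H$ and $t$ is uncovered, $t>s+3H\ge\tau+2H$. By (6), $\Delta_t\le(1+\|K\|)\epsilon\rho^{t-s-3H}$. Summing over $t$ and over $s\le T$, and adding the covered steps, yields

$$\sum_{t=0}^T\Delta_t\le J\min\{N_{T+H},N_T+1\}. \tag{7}$$

Assumption 2(c) completes the proof. ∎

### A.5. Proof of Theorem 8

For $j\ge1$, let $z^{(j)}$ be the trajectory of λ-RAMP with $\epsilon=L2^{-j-1}$. It can be simulated from the recorded history when needed. By (7), its deviations from the black box satisfy $\sum_{s\le t}\Delta_s^{(j)}=O(j2^j(1+V_t))$.

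At time $t$, let $\bar T$ and $\bar V$ be the least powers of two with $\bar T\ge t+1$ and $\bar V\ge V_t+1$. Then $\bar V\le\bar T$, and $\phi=f(\bar T,\bar V)/\bar T$ lies in $[\sqrt{\bar V/\bar T},1]$. Let $j^*$ be the least $j\ge1$ with $2^{-j}\le\phi$. Since $2^{j^*}\le2/\phi$,

$$j^*\le\log(e\bar T/\bar V),\qquad2^{-j^*}\bar T\le f(\bar T,\bar V),\qquad j^*2^{j^*}\bar V\le2f(\bar T,\bar V). \tag{8}$$

The algorithm blends a current copy $z^{(j)}$ with $z^{\rm mb}$, using $\lambda_t=1-\nu_t$ and $\nu_{-1}=1$. At time $t$, it first sets $j\leftarrow j^*$ if $\nu_{t-1}=1$. It then sets $\nu_t=\max\{2^{-j},\nu_{t-1}/\gamma\}$ if $j=j^*$, and $\nu_t=\min\{1,\gamma\nu_{t-1}\}$ otherwise.

We always have $\nu_t\ge2^{-j}$, so Lemma 14 gives

$$\|x_t\|\le(1-\nu_t)(R^\star+L2^{-j-1})+\nu_t(R^\star-L)+L\nu_t/2\le R^\star .$$

An *epoch* is a maximal interval on which $(\bar T,\bar V)$ is constant. All indices used so far are at most $\log(e\bar T)$. Hence, after $O(\log(e\bar T))$ steps of an epoch, $j=j^*$ and $\nu_t=2^{-j^*}$.

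Both blended trajectories have bounded states, and so bounded actions by Assumption 2(b). For the rest of the epoch, (3) and Lemma 14 therefore place $(x_t,u_t)$ within $O(2^{-j^*})$ of the copy. By the triangle inequality and (8), the epoch contributes $O(f(\bar T,\bar V))$ to $\sum_t\Delta_t$.

Doubling either argument of $f$, while keeping $\bar V\le\bar T$, multiplies $f$ by at least $\sqrt{2/(1+\log2)}>1$. The bounds for successive epochs thus grow geometrically. In the last epoch, $f(\bar T,\bar V)\le2f(T+1,V_T+1)$. Assumption 2(c) finishes the proof. ∎

### A.6. Proof of Proposition 9

We use the constraint tightening of Chisci et al. (2001). Let $r=R+2\Gamma W+\epsilon/2$ and $\Gamma_i=C_K\sum_{l=0}^i\rho^l$. A *plan* is a disturbance-free trajectory with $\|\bar x_i\|\le r-W\Gamma_i$ for all $i$, and $\bar u_i=K\bar x_i$ for $i\ge H$. Let $\mathcal Y$ be the set of initial states of plans.

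The norm constraint at stage $i$ is redundant once $C_K\rho^{i-H}\le1/2$, because $r/2\le r-\Gamma W$. So $\mathcal Y$ has a convex description with $O(H)$ stages. It remains to verify (5).

*Invariance.* Given a plan from $y$ and a disturbance $w$, we have $\|y+w\|\le r$. After the action $\bar u_0+Kw$, the states $\bar x_{i+1}+A_K^{i+1}w$ form a new plan.

*Inclusion.* Let $y=y_t\in\mathcal P$ lie on a trajectory $z$ as in Definition 4. Put $e_i=\sum_{l=0}^iA_K^{i-l}w_{t+l}$. Then $(x_{t+1+i}-e_i,\ u_{t+1+i}-Ke_i)_{i\ge0}$ is a disturbance-free trajectory from $y$ with state norms at most $Q=R+\Gamma W$. Apply Lemma 15 to it at time $0$, with $z^0=0$. This gives a plan from $(1-\sigma)y$ with norms at most $Q$.

If $\|y'-y\|\le\epsilon/(4C_K)$, then $e=y'-(1-\sigma)y$ has norm at most $\epsilon/(2C_K)$. Adding $A_K^ie$ to the states gives a plan from $y'$, because $Q+\epsilon/2=r-\Gamma W$. ∎

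### A.7. Proof of Theorem 10

Both lower-bound proofs use the costs $c_t=0$ and

$$b_t(x)=\big(\|x-x_t^{\rm ml}\|_2^2+\eta^24^{-t}\big)^{1/2}.$$

The black box is then offline optimal, and the regret is at least $\sum_{t\le T}\|x_t-x_t^{\rm ml}\|_2-2\eta$. Since $\eta>0$ is arbitrary, it suffices to bound this tracking error in any norm. It also suffices to consider deterministic algorithms. Replacing random actions by their expectations preserves the state bound and does not increase a convex cost.

Choose $a>0$ with $\bar R+C_Ka<R^\star$, and choose $y\in\mathcal P\setminus\mathcal Y_{\bar R+C_Ka}$. By Lemma 13, $y$ is at distance at least $a$ from $\mathcal Y_{\bar R}$.

Fix a black box, costs, and an algorithm with state bound $\bar R$. By causality, the post-decision states that it reaches over all disturbance sequences form an $\bar R$-invariant set. They all lie in $\mathcal Y_{\bar R}$, and so at distance at least $a$ from $y$.

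Let $y=y_t$ on a trajectory $z$ from $x_0$ within $\mathbb B_R$. Use the actions of $z$ as the black box and its disturbances as the realized ones. Then $\|x_{t+1}-x_{t+1}^{\rm ml}\|\ge a$, which proves the first claim.

Now let $x_0=0$. Apply Lemma 15 with $z^1=z$, $z^0=0$, $Q=R$ and $\epsilon=\min\{L,a/4\}$, and scale the blend by $1-\sigma$. The result stays within $(1-\sigma)R$, and its post-decision state at time $t$ is within $\epsilon$ of $y$. From time $t+H$ on, it has zero disturbances and uses $u=Kx$.

Choose $S>t+H$ with $\Gamma\rho^{S-t-H}\le\sigma$, and add copies of this trajectory delayed by $0,S,2S,\dots$. At any time, only the newest copy can have a nonzero disturbance, and the same holds for actions if $K=0$. The sum therefore satisfies (2).

The older copies contribute at most $\sigma R\le\epsilon$ to the state and to the post-decision state. So the sum stays in $\mathbb B_R$, and its post-decision state is within $2\epsilon\le a/2$ of $y$ once every $S$ steps. Using it in place of $z$ forces an error of at least $a/2$ per period. ∎

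### A.8. Proof of Theorem 11

In both parts, $x_0=0$, $u^{\rm mb}_t=0$, $K=0$ and $R_{\rm mb}=L=1/2$. Actions are measured in the maximum norm. Theorem 5 gives $R^\star=1$. We build the black box by simulating the given deterministic algorithm, so the result is a fixed action sequence.

**Part (a).** *The plant.* Write $v_t=(a_t,p_t,q_t)=(1,1,0)+u_{t-1}$, with $u_{-1}=u_{-2}=0$, and define

$$x_t=\big(3a_{t-1}-2a_t-1,\ \ 2p_{t-1}-p_t-1,\ \ p_t-p_{t-1}+a_t-1,\ \ q_t-2q_{t-1}+p_t-1,\ \ a_t-1,\ \ q_t\big).$$

This is an invertible linear function of $(u_{t-1},u_{t-2})$, so it defines a plant with $A^2=0$. It suffices to bound the *error* $\sum_t\|v_t-v_t^{\rm ml}\|_\infty$.

If $\|x_t\|_\infty\le1+\epsilon$, then

$$a_t+\epsilon\le\tfrac32(a_{t-1}+\epsilon), \tag{9}$$

$$p_t+\epsilon\le2(p_{t-1}+\epsilon), \tag{10}$$

$$p_t\ge p_{t-1}-(a_t+\epsilon), \tag{11}$$

$$q_t\ge2q_{t-1}-(p_t+\epsilon). \tag{12}$$

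Also $p_t-1=x_{t,2}+2x_{t,3}-2x_{t,5}$, so for $\epsilon\le1/3$ we have $|p_t+\epsilon|\le8$ and $|q_t|\le2$. Conversely, if $v_{t-1},v_t\in[0,\frac12]^3$ satisfy (9)–(12) with $\epsilon=0$, then $\|x_t\|_\infty\le1$.

One can think of $p$ as a brake on the unstable variable $q$. The brake can at most double in a step, and it cannot be released while $a$ is small. A tiny early violation will let the black box stop $q$ with a much weaker brake.

*The black box.* For an integer $k\ge125$, let $\omega=2^{-k-2}$ and $\delta=\delta_k=\omega/(4k)$. Suppose $\epsilon\le\delta$. The black box first visits $(\frac12,\frac12,0)$, $(\frac12,\frac\omega2,0)$ and $\bar v=(\omega,\frac\omega2,0)$. Substitution shows that these steps cause no violation.

It then plays rounds. A round starts at a time $\tau-1$ with $v_{\tau-1}^{\rm ml}=\bar v$. If $\|v_{\tau-1}-\bar v\|_\infty>\delta$, the round consists of that one step, and the black box stays at $\bar v$. Otherwise the round proceeds as follows.

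1. Set $v_\tau^{\rm ml}=(\omega,\omega,(k+1)\omega)$.
2. Let $m=k$ if the algorithm responds with $q_\tau<k\omega$, and $m=k-6$ otherwise. Put $\omega'=(k+1)\omega/(m+1)$ and $P=2^m\omega'$.
3. For $1\le i\le m$, set $v_{\tau+i}^{\rm ml}=(\omega,\ 2^i\omega',\ 2^i(m+1-i)\omega')$. This ends at $(\omega,P,P)$. Stay there until time $\tau+\lfloor3k/2\rfloor$.
4. Apply $a\leftarrow\min\{\frac12,\frac32a\}$ until $a=\frac12$, which takes at most $2k$ steps. Then visit $(\frac12,2P,0)$ and $(\frac12,\frac\omega2,0)$, and start the next round at $\bar v$.

A round lasts at most $4k$ steps. We have $P=1/4$ if $m=k$, and $P\le1/128$ if $m=k-6$. All points lie in $[0,\frac12]^3$, because $2^i(m+1-i)\le2^m$.

Every transition satisfies (9)–(12) with $\epsilon=0$, with one exception. When $m=k-6$, inequality (10) fails at time $\tau+1$ by $2(\omega'-\omega)=12\omega/(k-5)\le50\delta$. Such a *violating round* adds at most $100\delta$ to $\sum_t\mathrm{SV}_t$. After $\lfloor V/(100\delta)\rfloor$ violating rounds, the black box stays at $\bar v$ forever.

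*The error of a round.* A one-step round has error above $\delta$. A round with $m=k$ has error above $\omega=4k\delta$ at time $\tau$.

In a violating round, $q_\tau\ge k\omega$. Iterating (12) and using the boundedness of $q$ gives

$$\sum_{i\ge1}2^{-i}(p_{\tau+i}+\epsilon)\ge k\omega .$$

By (10), $p_{\tau+i}+\epsilon\le2^{i+1}(\omega/2+2\delta)=2^i\omega(1+1/k)$. So the terms with $i\le k-4$ sum to at most $(k-3)\omega$. The terms with $i>k+5$ sum to at most $8\cdot2^{-k-5}=\omega$. The remaining terms sum to at least $2\omega$, and their weights $2^{-i}$ sum to less than $64\omega$. Hence

$$p_{\tau+i}+\epsilon\ge1/32\qquad\text{for some }i\in[k-3,k+5].$$

By (9), $a_{\tau+i}+\epsilon\le3\omega(3/2)^i$. These upper bounds sum over $i\le3k/2$ to at most $9\omega(3/2)^{3k/2}\le3(0.92)^k$. So (11) gives

$$p_{\tau+i}\ge\tfrac1{32}-\epsilon-3(0.92)^k\ge\tfrac1{64}\qquad\text{for all }k+5\le i\le3k/2.$$

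At these times $p^{\rm ml}_{\tau+i}\le1/128$. The round therefore has error at least $(k/2-5)/128\ge k/300\ge4k\delta$.

*Conclusion.* Every completed round has average error at least $\delta$ per step. By time $T$, either all the violating rounds have finished, or completed rounds cover at least $T-4k-3$ steps. The total error is thus at least

$$\min\Big\{\frac{V}{200\delta}\cdot\frac k{300},\ \ \delta(T-4k-3)\Big\}. \tag{13}$$

Let $\epsilon_0=\delta_{125}$ and $\phi=f(T,V)/T\in[T^{-1/2},1]$. Choose the largest $k$ with $\delta_k\ge\max\{\epsilon,\epsilon_0\phi\}$. Then $\delta\le3\max\{\epsilon,\epsilon_0\phi\}$ and $k=\Theta(\log(e/\delta))=O(\log T)$.

For $T\ge T_0$, the second term of (13) is at least $\epsilon_0f(T,V)/2$. If $\epsilon\ge\epsilon_0\phi$, the first term is $\Omega(V\epsilon^{-1}\log(e/\epsilon))$. Otherwise it is $\Omega(V\phi^{-1}\log(e/\phi))$. This is $\Omega(f(T,V))$, because $\log(e/\phi)\ge\frac14\log(eT/V)$.

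**Part (b).** Let $a_t=1+u_{t-1}$, with $u_{-1}=u_{-2}=0$, and let

$$x_t=\tfrac1{\sqrt2}\,(1-a_{t-1},\ 1-2a_{t-1}+a_t).$$

Again $A^2=0$. Taking the inner product with $(1,1)/\sqrt2$ shows that $\|x_t\|_2\le1+\epsilon$ implies $a_t+\epsilon\le3(a_{t-1}+\epsilon)$. For $a\in[0,1]$, the transition $a\to0$ has $\|x\|_2\le1$. So does $a\to3a-a^2$, for which $2\|x\|_2^2=2-a^2+a^2(1-a)^2$.

Let $\delta=\max\{\epsilon,\epsilon_0\sqrt{V/T}\}$. The black box moves to $a=0$ and waits there while the algorithm has $|a_t|>\delta$. Once $|a_{\tau-1}|\le\delta$, it jumps to $a_\tau^{\rm ml}=24\delta$, so $\mathrm{SV}_\tau\le48\delta$. It then iterates $a\to3a-a^2$ until the first $I$ with $a_{\tau+I}^{\rm ml}\ge1/3$, and returns to $0$.

Each iteration multiplies $a$ by at least $8/3$, so $\sum_{i<I}a_{\tau+i}^{\rm ml}\le1$. Hence

$$a_{\tau+I}^{\rm ml}=24\delta\,3^I\prod_{i<I}\big(1-a_{\tau+i}^{\rm ml}/3\big)\ge12\delta\,3^I,\qquad\text{whereas}\qquad a_{\tau+I}\le6\delta\,3^I .$$

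Each excursion thus has error at least $1/6$. It lasts $I+2\le3+2\log(1/\delta)\le1/(6\delta)$ steps, so its average error is at least $\delta$ per step.

Allow $\lfloor V/(48\delta)\rfloor$ excursions. As in (13), the total error is at least

$$\min\big\{V/(576\delta),\ \delta\,(T-O(\log T))\big\}=\Omega\big(\min\{V/\epsilon,\sqrt{TV}\}\big). \qquad∎$$

## Appendix B. Proof of Theorem 12

Every $y\in\mathcal P$ has $\|y\|\le R+W$. From such a point, the feedback $u_t=K_tx_t$ keeps all later states within $C_K(R+W)+\Gamma W\le C_KR+2\Gamma W$. The post-decision states reachable in this way form an invariant set containing $\mathcal P$. This bounds $R^\star$ and gives $R^\star+L\le D/2$, which is all that Sections A.3–A.5 need from Theorem 5.

In Lemma 13, take the supremum over all products of closed-loop matrices. Every blend in Sections A.3–A.5 combines trajectories with the same matrix sequence, so (4) holds with $A_{t-1}+B_{t-1}K_{t-1}$ in place of $A_K$. Lemmas 14 and 15 and inequality (6) use powers of $A_K$ only through the bound $C_K\rho^i$, which the products also satisfy. Compactness of $\Theta$ gives the uniform action bound used in Section A.5. The proofs of Theorems 6–8 therefore apply with these substitutions. ∎
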